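# The Sample Size Needed to Check Calibration with Survival Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many patients are needed to check the calibration of a risk score when censoring may depend on the score in an unknown way. Without censoring, detecting a root mean squared calibration error $\varepsilon$ in a score with $K$ equally likely values takes order $\sqrt K/\varepsilon^2$ patients. We prove that if patients can drop out at $m$ times, the order for small $\varepsilon$ is
$$\frac{\sqrt K}{\varepsilon^2}+(m+1)\,K\,(K\varepsilon^4)^{-1/(2m+2)}.$$
One dropout time raises the exponent of $K$ from $1/2$ to $3/4$, and each further time raises it again. With unrestricted dropout and $K$ at most polynomial in $1/\varepsilon$, the order is $\sqrt K/\varepsilon^2+K\log(1/\varepsilon)$. Weaker calibration metrics, whose sample size is free of $K$ without censoring, face the same exponents. We also obtain sharp rates for unknown score frequencies, minimax exponents for continuous scores, and the exact number of patients that a proper scoring rule must use at once.

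## 1. Introduction

Treatment guidelines often rest on one predicted number, such as the 10-year risk of a cardiovascular event. Before that number is used in a new population, it is compared with outcomes in a validation cohort. Some members of the cohort leave early, and the tendency to leave can vary with risk. Someone planning such a study needs to know how large it must be.

Let $T$ be the event time, $t_0$ the horizon, and $R$ the predicted risk. The calibration curve and the mean squared calibration error are
$$\gamma(r)=P(T\le t_0\mid R=r),\qquad \theta=\mathbb E[\{R-\gamma(R)\}^2].$$
Common practice compares Kaplan–Meier estimates with predictions in a few groups (Demler et al., 2015; Haider et al., 2020). Yadlowsky, Basu and Tian (2019) proposed confidence intervals for $\theta$ instead. They allowed censoring to depend on $R$, provided that the event and censoring distributions are both twice differentiable. Their intervals were wide, and they asked whether tighter ones exist. They also asked how calibration and accuracy could be evaluated together.

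For uncensored outcomes, the limits of calibration assessment are well understood. The minimax detection rate for an $s$-smooth curve is $n^{-2s/(4s+1)}$ (Lee et al., 2023), and Sun et al. (2024) give confidence intervals. With $K$ equally likely score values, the sample size $\sqrt K/\varepsilon^2$ follows from classical arguments (Ingster, 1987; Paninski, 2008). Several weaker metrics can be tested with $O(\varepsilon^{-2})$ patients for any score (Błasiok et al., 2023; Hu et al., 2024; Rossellini et al., 2025). To our knowledge, no corresponding minimax theory of calibration tests exists for censored outcomes.

One might expect censoring to cost a constant factor when a fixed fraction of patients completes follow-up. We show that it changes the exponent.

**Technical Significance** Without censoring, calibration is a linear constraint on the law of the data at each score value. With $m$ dropout times, it is a polynomial constraint of degree $m+1$. We construct a line segment of observed-data laws along which the calibration error is a Chebyshev polynomial of that degree times a positive factor. This hides miscalibration from any group of fewer than $2m+2$ patients, and we give tests that match the resulting lower bounds.

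Moment matching is an established route to lower bounds (Lepski et al., 1999; Wu and Yang, 2019). The closest technical work is that of Canonne et al. (2018) on conditional independence, a constraint of degree two. We borrow from that literature the device of masking rare values by frequent ones. The new step is a construction inside the censoring model for every degree, with bounds uniform enough to let the degree grow.

**Clinical Relevance** The results describe the cohort size needed to detect miscalibration, or to certify its absence, without a model for dropout. The requirement of a minimum number of patients per Kaplan–Meier group turns out to reflect a limit on all methods. Pooling nearby scores is the remedy. If the event distribution has more than one quarter of a derivative in the score, the uncensored detection rate is attainable however irregular the censoring is.

## 2. Methods

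We observe $n$ independent copies of $(R,U,\Delta)$, where $U=\min(T,C)$, $\Delta=\mathbf 1_{\{T\le C\}}$, and $C$ is the censoring time. Scores lie in a fixed interval $[a,b]\subset(0,1)$.

**Assumption 1** $T\perp\!\!\!\perp C\mid R$.

**Assumption 2** $P(U\ge t_0\mid R)\ge\eta$, for a fixed $0<\eta<1-b$.

**Assumption 3** $C\in\{v_1,\dots,v_m\}\cup[t_0,\infty]$, for known times $0<v_1<\dots<v_m<t_0$. We write $m=\infty$ when $C$ is unrestricted.

Assumption 1 is the identifying condition of Yadlowsky et al. (2019). Assumption 2 keeps some patients under observation until the horizon, and $\eta<1-b$ leaves room for censoring. Assumption 3 describes scheduled visits or a finite number of enrollment waves, with $m=0$ meaning no censoring. Event times may be continuous.

A test *detects $\varepsilon$* if it rejects with probability at most $0.05$ under every law in the model with $\theta=0$, and at least $0.95$ under every law with $\theta\ge\varepsilon^2$. Tests may be randomized.

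Below, $c$ and $\Gamma$ denote small and large positive constants that may change between occurrences. These, and the constants in $\lesssim$ and $\asymp$, depend only on $(a,b,\eta)$ unless stated otherwise.

### 2.1. Interpretation

Detection is equivalent to certification. Suppose a 95% upper confidence limit for $\theta$ falls below $\varepsilon^2$ with probability $0.95$ whenever the score is calibrated. Rejecting when it does not gives a test that detects $\varepsilon$. Conversely, such a test gives a valid upper limit: report $\varepsilon^2$ on acceptance and $1$ otherwise. Our results therefore determine how tight a confidence interval can be for a calibrated score.

Including a weight $w(R)$ in $\theta$ changes only constants, provided $w$ is bounded above and away from zero on $[a,b]$.

### 2.2. Estimators

For a law $Q$ of $(U,\Delta)$, let $S(Q)$ be the product integral over $[0,t_0]$ of $1-\mathrm d\Lambda_Q$, where
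$$\Lambda_Q(\mathrm dt)=\frac{Q(U\in \mathrm dt,\Delta=1)}{Q(U\ge t)}.$$
If $Q$ is the conditional law given $R=r$, then $S(Q)=1-\gamma(r)$.

**Assembled labels.** Let $m<\infty$ and $d=m+1$. The dropout times divide follow-up into the $d$ intervals $[0,v_1],(v_1,v_2],\dots,(v_m,t_0]$. Everyone *enters* interval 1, and a patient enters interval $j>1$ if $U>v_{j-1}$. The *mark* of an entering patient is the indicator of an event in that interval. It is always observed.

Scan the patients with a given score, examining each once. Record the mark of the first who enters interval 1, then the mark of the next who enters interval 2, and so on. After $d$ marks, output their maximum as a *label* and start again. Given their number, the labels are exactly independent Bernoulli$(\gamma(r))$ variables (Lemma 1).

Suppose score value $r_k$ yields labels $Y_{k1},\dots,Y_{kN_k}$. Put
$$\Xi=\sum_{k:N_k\ge2}\frac1{N_k}\sum_{i\ne j}(Y_{ki}-r_k)(Y_{kj}-r_k),\qquad J=\#\{k:N_k\ge2\}.\tag{1}$$
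The *label test* rejects when $\Xi>2\sqrt J$. It has no tuning parameters.

**Kaplan–Meier with a reserve.** Labels waste data when $m$ is large. To avoid this, divide a group into a main sample and a reserve, and form $(W,\widehat S)$ in one of two ways.

* **Version I** ($d=m+1$). Set $W=1$ if the reserve yields a label, and $W=0$ otherwise. Let $\widehat S=\prod_{j=1}^d(1-\widehat h_j)$. Here $\widehat h_j$ is the average mark of the main-sample patients entering interval $j$, or the $j$th reserve mark if there are none.
* **Version II** (any $m$ and $d$). Set $W=1$ if the reserve has at least $d$ patients, and $W=0$ otherwise. Let $\widehat S$ be the Kaplan–Meier estimate from both samples together.

The residual of a group with score $r$ is $X=W(1-\widehat S-r)$. The corresponding test sums products of independent residuals, as detailed in Appendix A.

### 2.3. Sample size for discrete scores

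Fix any $K$ values, or *levels*, $r_1,\dots,r_K\in[a,b]$. Let $n^*$ be the least sample size at which some test detects $\varepsilon$ under Assumptions 1–3. Define
$$M(d)=\frac{\sqrt K}{\varepsilon^2}+d\,K\,(K\varepsilon^4)^{-1/(2d)}.$$

**Theorem 1** *Suppose the levels are equally likely. There are constants $\varepsilon_0,c,\Gamma$ such that, for all $K\ge1$, $0\le m\le\infty$ and $\varepsilon\le\varepsilon_0$,*
$$M(d_-)\lesssim n^*\lesssim M(d_+),$$
*where $d_-=\min\{m+1,\lfloor c\log(1/\varepsilon)\rfloor\}$ and $d_+=\min\{m+1,\lceil\Gamma\log(1/\varepsilon)\rceil\}$. In particular:*

*(i) If $m+1\le c\log(1/\varepsilon)$, then $n^*\asymp M(m+1)$, with constants free of $m$.*

*(ii) If $m+1>c\log(1/\varepsilon)$ and $K\le\varepsilon^{-A}$, then $n^*\asymp\sqrt K/\varepsilon^2+K\log(1/\varepsilon)$, with constants also depending on $A$.*

*The same bounds hold for the alternative $\mathbb E|R-\gamma(R)|\ge\varepsilon$.*

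Upper bounds are proved in Appendix A and lower bounds in Appendix B. Parts (i) and (ii) together cover every $m$ when $K$ is at most polynomial in $1/\varepsilon$. The proofs do not use distinctness of the $r_k$, so a level may also be a combination of a score value and a site.

The next result removes all conditions on the frequencies of the levels.

**Theorem 2** *Fix $m<\infty$, put $d=m+1$, and let constants depend on $m$. Suppose the $K\ge2$ levels have arbitrary unknown probabilities. For all sufficiently small $\varepsilon$, uniformly in $K$,*
$$n^*\asymp\min\left\{\frac{K^{1-1/(4d)}}{\varepsilon^2},\ \frac{K^{1-1/(4d-1)}}{\varepsilon^{8d/(4d-1)}}\right\}.$$
*The label test attains this order. Its size is at most $0.05$ for every $n$.*

For fixed small $\varepsilon$, the two theorems give the following orders.

| Dropout times | 0 | 1 | 2 | $m$ |
|---|---|---|---|---|
| Equal frequencies | $K^{1/2}$ | $K^{3/4}$ | $K^{5/6}$ | $K^{1-1/(2m+2)}$ |
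| Unknown frequencies | $K^{2/3}$ | $K^{6/7}$ | $K^{10/11}$ | $K^{1-1/(4m+3)}$ |

The exponent $2/3$ is known from two-sample testing (Chan et al., 2014), and $6/7$ from conditional independence testing (Canonne et al., 2018). Here they are the first two terms of an infinite sequence.

Choosing a weaker metric does not help. The difficulty is already present for calibration-in-the-large, the difference between the average prediction and the overall event rate.

**Theorem 3** *Suppose the levels are equally likely, $K\varepsilon^2\ge1$, and $d$ is an integer with $2\le d\le\min\{m+1,c\log(1/\varepsilon)\}$. Testing $\theta=0$ against $|\mathbb ER-P(T\le t_0)|\ge\varepsilon$, with both errors at most $0.05$, requires*
$$n\gtrsim d\,K\,(K\varepsilon^2)^{-1/(2d)}.$$
*If instead $R$ is uniform on $[a,b]$, $m\ge1$ and $\varepsilon$ is sufficiently small, then for every $n$ the worst-case power of any test is at most its size.*

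Consider any metric lying between $|\mathbb ER-P(T\le t_0)|$ and $\sqrt\theta$. By Theorems 1 and 3, it needs order $K^{1-1/(2m+2)}$ patients for fixed $m\ge1$ and fixed small $\varepsilon$. This covers the smooth calibration error, the distance to calibration and the cutoff calibration error, whose uncensored sample sizes are free of $K$. The last statement of the theorem is in the spirit of Robins and Ritov (1997) and Shah and Peters (2020).

### 2.4. Continuous scores

**Assumption 4** $R$ has a density between $1/L$ and $L$ on $[a,b]$. For each $t\le t_0$, the function $r\mapsto P(T\le t\mid R=r)$ lies in the Hölder ball of order $s>0$ and radius $L$. Here $L\ge\max\{2,1/(b-a)\}$.

The ball consists of functions whose derivatives through order $\lceil s\rceil-1$ are bounded by $L$, the last being Hölder of order $s-\lceil s\rceil+1$ with constant $L$. No smoothness is asked of the censoring distribution or of the density.

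**Theorem 4** *Let $\rho_n$ be the infimum of the $\varepsilon$ detectable under Assumptions 1–4. Let constants also depend on $(s,L,m)$. For $m<\infty$ and large $n$,*
$$\rho_n\asymp\begin{cases}n^{-2s/(4s+1)},&s\ge1/4,\\[2pt] n^{-(2m+2)s/(4s+2m+1)},&s<1/4.\end{cases}$$
*For $m=\infty$, we have $\rho_n\asymp n^{-2s/(4s+1)}$ if $s>1/4$, and*
$$n^{-s}e^{-\Gamma\sqrt{\log n}}\le\rho_n\lesssim(\log n/n)^s\qquad\text{if } s\le1/4.$$

For a twice differentiable event distribution, the best upper confidence limit for $\theta$ at a calibrated score thus has order $n^{-8/9}$, with or without censoring.

### 2.5. Scoring rules

The Brier score evaluates calibration and accuracy together, but its censored version needs a censoring model (Gerds and Schumacher, 2006). The censored log-likelihood needs a forecast of the whole survival curve (Rindt et al., 2022). We ask for a loss that needs neither.

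Following Casalaina-Martin et al. (2017), let a loss $\ell(r;o_1,\dots,o_k)$ use $k$ independent observations $o_i=(U_i,\Delta_i)$ from one law. Call it *strictly proper* if its expectation is finite and uniquely minimized at $r=P(T\le t_0)$, for all independent $T$ and $C$ satisfying Assumptions 2 and 3.

**Theorem 5** *A strictly proper loss using $k$ patients exists if and only if $k\ge m+1$. For $m=\infty$, none exists for any finite $k$.*

## 3. Example

Take one dropout time and a level with predicted risk $1/2$. Each outcome probability below is an affine function of $x$.

| $x$ | Early event | Dropout | Late event | Event-free | True risk |
|---|---|---|---|---|---|
| $-2$ | 0.40 | 0.39 | 0.01 | 0.20 | 0.429 |
| $-1$ | 0.30 | 0.35 | 0.10 | 0.25 | $1/2$ |
| $0$ | 0.20 | 0.31 | 0.19 | 0.30 | 0.510 |
| $1$ | 0.10 | 0.27 | 0.28 | 0.35 | $1/2$ |
| $2$ | 0.00 | 0.23 | 0.37 | 0.40 | 0.481 |

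If $x=\pm1$ with equal probabilities, the level is exactly calibrated. If $x=-2,0,2$ with probabilities $1/8,3/4,1/8$, it is never calibrated, and the root mean squared error is about $0.028$.

The two distributions of $x$ share their first three moments. Data from up to three patients therefore have the same distribution in both cases, and only levels with four or more patients are informative. When $n\le K$, there are about $K(n/K)^4$ such levels, which explains the threshold $K^{3/4}$.

## 4. Discussion

The cost of censoring arises because a score predicts risk at one horizon. It leaves the timing of earlier events unspecified, and dropout gives early and late events different unknown weights. Removing those weights exactly takes one patient per interval. Squaring the resulting error takes twice as many.

The lower bounds are worst-case statements in which censoring varies freely between levels. They do not apply when a correct low-dimensional censoring model is available. We have not optimized constants, so the formulas give orders of growth and are not numerical power calculations.

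Two gaps remain. When $m\gtrsim\log(1/\varepsilon)$ and $K$ is superpolynomial in $1/\varepsilon$, Theorem 1 identifies the effective degree only up to a constant factor. When $m=\infty$ and $s\le1/4$, Theorem 4 identifies the exponent but leaves a subpolynomial factor.

# Supplementary materials

## Appendix A. Proofs of the upper bounds

Write $e(r)=\gamma(r)-r$. We use Duhamel's identity (Gill and Johansen, 1990): survival functions $S_1,S_2$ with hazard measures $\Lambda_1,\Lambda_2$ satisfy
$$S_1(t_0)-S_2(t_0)=-\int_{[0,t_0]}S_1(t-)\,\Pi_2(t)\,(\Lambda_1-\Lambda_2)(\mathrm dt),\qquad \Pi_2(t)=\prod_{(t,t_0]}(1-\mathrm d\Lambda_2).\tag{2}$$

### A.1. One group of patients

In this subsection, $Q(U\ge t_0)\ge\eta$. Whenever marks are used, censoring before $t_0$ occurs only at the $v_j$. Then $S(Q)=\prod_j(1-h_j)$, where $h_j$ is the mean mark in interval $j$.

**Lemma 1** *Scan a sample from $Q$ whose size is independent of its members. Given the number of marks, the marks are independent, and those for interval $j$ are Bernoulli$(h_j)$. Hence the labels are conditionally independent Bernoulli$(1-S(Q))$. If the sample size is Poisson$(\lambda)$, the number of marks stochastically dominates Poisson$(\eta\lambda)$.*

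**Proof** Extend the sample to an infinite independent sequence. The search for an entrant to interval $j$ is rejection sampling, so its mark is Bernoulli$(h_j)$ and independent of its duration. Successive searches use fresh patients. Thus all durations and marks are independent, and the number of marks depends only on the durations and the sample size. Each examined patient is accepted with conditional probability at least $\eta$, which gives the domination. ∎

**Lemma 2** *Let the main sample and the reserve be independent samples from $Q$ of Poisson$(\lambda)$ size. Put $q=P(W=1)$. In both versions:*

*(a) $q\le(e\lambda/d)^d$, and $q\ge\{\eta\lambda/(ed)\}^d$ if $\eta\lambda\le d$.*

*(b) $|\mathbb E[\widehat S\mid W=1]-S(Q)|$ is zero in Version I and at most $(1-\eta)^d$ in Version II.*

*(c) $\operatorname{Var}X\le q$. If $\eta\lambda\ge8d$, then $q\ge1/2$ and $\operatorname{Var}X\lesssim1/\lambda$.*

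**Proof** By Lemma 1 or directly,
$$P\{\mathrm{Poisson}(\eta\lambda)\ge d\}\le q\le P\{\mathrm{Poisson}(\lambda)\ge d\}.$$
The right side is at most $\lambda^d/d!$ and the left side is at least $e^{-\eta\lambda}(\eta\lambda)^d/d!$. This gives (a). If $\eta\lambda\ge8d$, Chebyshev's inequality gives $1-q\le4/(\eta\lambda)\le1/2$.

In Version I, condition on $W=1$. Given the earlier reserve marks and the main sample's history through $v_{j-1}$, the variable $\widehat h_j$ has mean $h_j$, whichever sample supplies it. So $\widehat S$ is unbiased.

For the remaining claims we use the martingale argument of Gill (1980). For $k$ patients, let $N(t)$ count events and $Y(t)$ count those at risk. Let $\widetilde S$ be the survival function with hazard $\mathrm dN/Y$ while $Y>0$, and $\mathrm d\Lambda_Q$ afterwards. By (2), $\widetilde S(t_0)-S(Q)$ is an integral against the martingale $N-\int Y\,\mathrm d\Lambda_Q$. The integrand is predictable and bounded by $\mathbf 1_{\{Y>0\}}/Y$. The difference therefore has mean zero and variance at most
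$$\int_{[0,t_0]}\mathbb E\frac{2}{Y+1}\,\mathrm d\Lambda_Q\le\frac{2}{(k+1)\eta^2}.$$

If one of the $k$ patients has $U\ge t_0$, then $\widehat S=\widetilde S(t_0)$. Here the $k$ patients are the main sample in Version I and the pooled sample in Version II. The exception has probability at most $(1-\eta)^k$. This proves (b) for Version II, and bounds the mean squared error in both versions by $\Gamma/(k+1)$.

Finally, $|X|\le W$ gives $\operatorname{Var}X\le q$. For $\eta\lambda\ge8d$,
$$\operatorname{Var}X\le(1-q)+\mathbb E[W\{\widehat S-S(Q)\}^2]\lesssim1/\lambda.\qquad∎$$

### A.2. Combining groups

Partition the score range into $K$ blocks of $G$ cells each. Take a Poisson$(n/2)$ number of patients, which exceeds $n$ with probability at most $0.01$ when $n\ge200$. Assign them at random to two main samples and two reserves. Each cell then has four independent Poisson samples with mean size $nP(\text{cell})/8$, independently across cells.

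These give two independent copies of each cell's residual, computed at the cell's level or midpoint. Let $Z_g,Z_g'$ be their sums over block $g$, and put
$$\widehat\Theta=\sum_{g=1}^KZ_gZ_g',\qquad \mu=\mathbb E\widehat\Theta=\sum_g(\mathbb EZ_g)^2.$$
If every residual has variance at most $V$, independence gives $\operatorname{Var}\widehat\Theta\le KG^2V^2+2GV\mu$. By Chebyshev's inequality, rejecting when $\widehat\Theta>t$ distinguishes $\mu\le t/2$ from $\mu\ge2t$, with errors at most $0.04$, provided
$$t\ge\Gamma\sqrt K\,GV.\tag{3}$$
Below, $q_-$ and $q_+$ are lower and upper bounds for $q$ over all cells.

### A.3. Theorem 1

Use one cell per level, with $G=1$, $\lambda=n/(8K)$ and $d=d_+$. Use Version I if $d=m+1$. Otherwise use Version II, whose bias is at most $\varepsilon/4$ when the constant defining $d_+$ is large.

Take $t=Kq_-^2\varepsilon^2/4$. Under the null, $\mu=0$ in Version I. In Version II, $q$ is known and common to all levels, so we set $q_-=q_+=q$ and obtain $\mu\le t/4$. Under the alternative, $\mu\ge Kq_-^2(3\varepsilon/4)^2\ge2t$. Condition (3) becomes
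$$q_-^2/V\ge\Gamma(K\varepsilon^4)^{-1/2}.\tag{4}$$

Let $\lambda_0=\Gamma' d(K\varepsilon^4)^{-1/(2d)}$ with $\Gamma'$ large. If $\eta\lambda_0\le d$, take $\lambda=\lambda_0$ and $V=q_+$. Lemma 2 gives $q_-^2/V\ge\{\eta^2\lambda/(e^3d)\}^d$, so (4) holds.

Otherwise $d\lesssim\lambda_0$. Then take $\lambda=\Gamma'\{d+(K\varepsilon^4)^{-1/2}\}$ and apply Lemma 2(c). In both cases $n\lesssim M(d)$. ∎

### A.4. Theorem 2

Condition on the label counts $N_k$, and write $e_k=e(r_k)$. By Lemma 1, the $k$th term of (1) has mean $(N_k-1)e_k^2$. With $v=\gamma(r_k)\{1-\gamma(r_k)\}\le1/4$, its variance is
$$\frac{4N_k(N_k-1)^2e_k^2v+2N_k(N_k-1)v^2}{N_k^2}\le(N_k-1)e_k^2+\frac18.$$
So $\Xi$ has conditional mean $\mu=\sum_k(N_k-1)_+e_k^2$ and conditional variance at most $\mu+J/8$. The size is at most $1/32$. Since $J\le\min(n,K)$, it suffices to show that $\mu\ge\Gamma\sqrt{\min(n,K)}$ with probability $0.97$ under the alternative.

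Removing patients from the end of the sample can only decrease $\mu$. We may therefore use Poisson$(n/2)$ patients, at a cost of $0.01$ in probability. Let $p_k=P(R=r_k)$ and $\lambda_k=np_k/2$. By Lemma 1, $\mu$ stochastically dominates $\sum_k\xi_ke_k^2$, where the variables
$$\xi_k=\big(\lfloor \mathrm{Poisson}(\eta\lambda_k)/d\rfloor-1\big)_+$$
are independent.

We have $\mathbb E\xi_k\gtrsim\min(\lambda_k^{2d},\lambda_k)$ and $\operatorname{Var}\xi_k\lesssim\mathbb E\xi_k$. Indeed, for $\lambda_k\le1$ the first two moments have order $\lambda_k^{2d}$. For $\lambda_k>1$, $\xi_k$ is a 1-Lipschitz function of a Poisson variable and has mean of order $\lambda_k$. Hence the variance of $\sum_k\xi_ke_k^2$ is at most a constant times its mean.

Levels with $p_k<\varepsilon^2/(2K)$ contribute at most $\varepsilon^2/2$ to $\theta$. The others have $\lambda_k\ge n\varepsilon^2/(4K)$. Therefore
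$$\mathbb E\sum_k\xi_ke_k^2\gtrsim\min\{n\varepsilon^2,\ K(n\varepsilon^2/K)^{2d}\}.$$
This is a large multiple of $\sqrt{\min(n,K)}$ once $n$ is a large multiple of either expression in the theorem. Chebyshev's inequality completes the proof. ∎

### A.5. Theorem 4

**Lemma 3** *Let $Q$ be the law of $(U,\Delta)$ given that $R$ lies in a cell containing $r_0$. Write $F_r(t)=P(T\le t\mid R=r)$, and suppose $|F_r(t)-F_{r_0}(t)|\le\delta$ for all $r$ in the cell and $t\le t_0$. Then $|1-S(Q)-\gamma(r_0)|\lesssim\delta$.*

**Proof** Let $\Lambda_0$ be the hazard of $F_{r_0}$. Put $H(t)=Q(U\ge t)$ and $G_r(t)=P(C\ge t\mid R=r)$. By Assumption 1,
$$(\Lambda_Q-\Lambda_0)(\mathrm dt)=\frac{\mathbb E[G_R(t)\,\chi_R(\mathrm dt)\mid\text{cell}]}{H(t)},\qquad \chi_r(\mathrm dt)=F_r(\mathrm dt)-\{1-F_r(t-)\}\Lambda_0(\mathrm dt).$$
Since $\chi_{r_0}=0$ and $\Lambda_0[0,t_0]\le1/\eta$, we have $|\chi_r[0,t]|\le\delta(1+1/\eta)$.

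Insert this representation in (2). For each $r$, the integrand against $\chi_r$ is a product of four monotone functions bounded by $1/\eta$. Its variation is therefore bounded by a constant, and integration by parts proves the claim. ∎

Use $K=\lceil A\varepsilon^{-1/s}\rceil$ blocks of equal width $h$, each split into $G$ equal cells. By Lemmas 2 and 3, given $W=1$, each residual has mean within $\zeta$ of the value of $e$ at the cell's midpoint. Here $\zeta\lesssim(KG)^{-\min(s,1)}$, plus $(1-\eta)^d$ in Version II.

**Approximation.** Under the alternative, $\|e\|_2\gtrsim\varepsilon$ in Lebesgue norm. Let $o_g$ be the oscillation of $e$ on block $g$. We claim that
$$\Big(\sum_gh\,o_g^2\Big)^{1/2}\lesssim A^{-\min(s,1)}\|e\|_2.\tag{5}$$
For $s\le1$ this follows from $o_g\lesssim h^s$.

For $s>1$ the left side is at most $h\|e'\|_2$. Partition $[a,b]$ into intervals of length $\ell\asymp\varepsilon^{1/s}$. On each, a Taylor polynomial $p$ satisfies $|e-p|\lesssim\ell^s$, $|e'-p'|\lesssim\ell^{s-1}$ and $\|p'\|_2\lesssim\|p\|_2/\ell$. Thus $\|e'\|_2\lesssim(\|e\|_2+\varepsilon)/\ell$, which gives (5).

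**Separation.** We have $|\mathbb EZ_g|\ge Gq_-(\sup_g|e|-o_g-\zeta)_+$, where the supremum is over block $g$. Suppose that $q_+\lesssim q_-$, that $A$ is large, and that $\zeta/\varepsilon$ is small. Then (5) gives $\mu\gtrsim KG^2q_-^2\varepsilon^2$ under the alternative, while $\mu\le KG^2q_+^2\zeta^2$ under the null. By (3), detection succeeds if
$$\sqrt K\,Gq_-^2\varepsilon^2\ge\Gamma V.\tag{6}$$
In each case below, $\varepsilon$ is a large multiple of the asserted upper bound, chosen after $A$.

*Case $m<\infty$, $s\ge1/4$.* Use Version I with $KG\asymp n$ cells, each satisfying $\eta\lambda\ge8d$. This is possible because $K$ is at most a small multiple of $n$. Then $q_-\ge1/2$, $V\lesssim KG/n$, and $\zeta\lesssim n^{-\min(s,1)}$ is a small multiple of $\varepsilon$. Condition (6) reduces to $n\varepsilon^2\ge\Gamma\sqrt K$, which holds.

*Case $m=\infty$.* Use Version II with $d=\lceil\eta^{-1}\log n\rceil$ and $KG\asymp n/\log n$. The same calculation applies when $\varepsilon$ is a large multiple of $\max\{n^{-2s/(4s+1)},(\log n/n)^{\min(s,1)}\}$.

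*Case $m<\infty$, $s<1/4$.* Use Version I with $G=1$. Now $n/K\to0$, so $q_\pm\asymp(n/K)^d$. Take $V=q_+$, and note that $\zeta\lesssim A^{-s}\varepsilon$. Condition (6) becomes $n^d\varepsilon^{2+(d-1/2)/s}\ge\Gamma$, which holds. ∎

### A.6. Theorem 5

Take $d=m+1$ patients. Let $W$ indicate that patient $j$ enters interval $j$ for every $j$, and let $Y$ be the maximum of their marks. Given $W=1$, $Y$ is Bernoulli$(P(T\le t_0))$. Also $P(W=1)\ge\eta^d$. So $W(r-Y)^2$ is strictly proper. ∎

## Appendix B. Proofs of the lower bounds

### B.1. A segment on which the risk oscillates

Fix a finite $d\le m+1$, and use $d-1$ of the permitted dropout times. Let $\mathsf T_d$ be the Chebyshev polynomial, $\mathsf T_d(\cos\phi)=\cos d\phi$. Set
$$\tau=\min\Big\{\frac a6,\ \frac1{13}\Big(1-\frac{\eta}{1-b}\Big)\Big\},\qquad u=\frac\tau d,\qquad \kappa=\Big(\frac{\tau}{100}\Big)^d,$$
$$\alpha_j=(j-1)u,\qquad \mathsf P(x)=\prod_{j=1}^d(1+\alpha_jx).$$

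**Lemma 4** *There are functions $\beta_j(z)$, holomorphic on $|z|\le1$ and real for real $z$, with $\beta_j(0)=\alpha_j$ and $|\beta_j(z)-\alpha_j|<u/2$, such that*
$$\mathsf P(x)+\kappa z\,\mathsf T_d(x)=\omega(z)\prod_{j=1}^d\{1+\beta_j(z)x\},\qquad \omega(z)=1+\kappa z\,\mathsf T_d(0).$$

**Proof** Consider the polynomial in $y$ given by $\prod_i(y-\alpha_i)+\kappa z\,y^d\,\mathsf T_d(-1/y)$. Its coefficient of $y^d$ is $\omega(z)$. On the circle $|y-\alpha_j|=u/2$,
$$\prod_i|y-\alpha_i|\ge\Big(\frac u2\Big)^d(j-1)!\,(d-j)!\ge\Big(\frac u2\Big)^d\frac{d!}{4^d}\ge\Big(\frac{\tau}{8e}\Big)^d.$$
The absolute coefficients of $\mathsf T_d$ sum to at most $3^d$, and $|y|\le1$ on the circle. The second term therefore has modulus at most $(3\tau/100)^d$, which is strictly smaller.

By Rouché's theorem, each of the $d$ disjoint open discs contains exactly one root $\beta_j(z)$. The root is simple, hence holomorphic in $z$. It is real for real $z$ by conjugate symmetry. Factor the polynomial, divide by $y^d$, and put $x=-1/y$. ∎

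For $r\in[a,b]$ and $x,z\in[-1,1]$, define independent $T$ and $C$ as follows. The conditional probability of surviving interval $j$ is
$$\sigma_j=\frac{1-rj/d}{1-r(j-1)/d}\cdot\omega_j\cdot\frac{1+\beta_j(z)x}{1+\alpha_jx},$$
where $\omega_1=\omega(z)$ and $\omega_j=1$ for $j>1$. The conditional probability of not dropping out at the end of interval $j<d$ is
$$g_j=(1-8u)\,\frac{1+\alpha_{j+1}x}{1+\beta_j(z)x}.$$
Events are uniform within their intervals, and $C=t_0$ if there is no earlier dropout. Call the observed-data law $Q_{r,x,z}$.

**Lemma 5** *These laws are well defined and satisfy Assumptions 1–3. Moreover:*

*(a) $Q_{r,x,z}$ is affine in $x$.*

*(b) Its risk $\gamma$ satisfies $r-\gamma=(1-r)\,\kappa z\,\mathsf T_d(x)/\mathsf P(x)$.*

*(c) The likelihood ratio $\mathrm dQ_{r,x,z}/\mathrm dQ_{r,0,0}$ extends holomorphically to $|z|\le1$, where it is bounded by a constant $\Gamma_0$ free of $d$.*

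*(d) The probability that $T$ exceeds the end of interval $j$ is $(1-rj/d)\,\Omega_j(x,z)$. Here $\Omega_j(x,0)=1$, and $|\partial_z\Omega_j|\lesssim1$ for $|z|\le1/2$.*

**Proof** The first factor of $\sigma_j$ lies between $1-1/\{(1-b)d\}$ and $1-a/d$. Since $\kappa\le u$, Lemma 4 shows that the product of the other two factors is within $3u$ of $1$, even for complex $z$. Likewise, $g_j/(1-8u)$ is within $2u$ of $1$. Thus $|1-\sigma_j|+|1-g_j|\lesssim1/d$.

For real $z$, these bounds and the choice of $\tau$ give $\sigma_j,g_j\in(0,1)$. They also give
$$P(U\ge t_0)\ge(1-b)(1-3u)^d(1-10u)^d\ge(1-b)(1-13\tau)\ge\eta.$$

Let $A_j$ be the probability of entering interval $j$. Put $B_j=A_j\sigma_j$, so that $A_{j+1}=B_jg_j$. We have $A_1=1=1+\alpha_1x$, and the products telescope. Hence $A_j$ is $1+\alpha_jx$ times a factor free of $x$, and $B_j$ is $1+\beta_j(z)x$ times a factor free of $x$. The outcome probabilities are $A_j-B_j$, $B_j-A_{j+1}$ and $B_d$. This proves (a).

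Part (b) follows by multiplying the $\sigma_j$ and applying Lemma 4.

For complex $z$, all $|A_j|$ and $|B_j|$ are bounded by a constant. Each event or dropout probability therefore has modulus $\lesssim1/d$, and it is $\gtrsim1/d$ at $x=z=0$. Also $B_d\ge\eta$ there. This proves (c).

Finally, $\Omega_j=\omega\prod_{i\le j}(1+\beta_ix)/(1+\alpha_ix)$ is holomorphic in $z$ and bounded by $e^{3\tau}$. Cauchy's estimate gives (d). ∎

### B.2. Two priors

Let $I$ be uniform on $\{0,\dots,2d-1\}$. Let $\nu_0$ be the law of $\cos\{\pi(I+\frac12)/d\}$, and $\nu_1$ the law of $\cos(\pi I/d)$. Both integrate $\mathsf T_k$ to zero for $1\le k<2d$. They therefore agree with each other, and with the arcsine law, on polynomials of degree below $2d$. We have $\mathsf T_d=0$ under $\nu_0$ and $|\mathsf T_d|=1$ under $\nu_1$.

Take $K$ equally likely cells. They are either the levels, or equal subintervals of $[a,b]$ with $R$ uniform. Fix $\delta\le1$ and a function $0\le\psi\le1$ with mean at least $1/2$ on each cell. Under prior $i\in\{0,1\}$, each cell independently draws $(x,z)$ by one of three equally likely rules:

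1. $x=0$ and $z=0$;
2. $x\sim\nu_{1-i}$ and $z=0$;
3. $x\sim\nu_i$ and $z=\pm\delta$, with an independent fair sign.

Call a cell *active* if it uses rule 3. A patient with score $r$ in the cell has law $Q_{r,x,z\psi(r)}$. The *one-sided* priors use $z=\delta$ in rule 3.

By Lemma 5(b), every law under prior 0 is exactly calibrated. Under prior 1, the fraction of active cells has mean $1/3$, so it is at least $1/6$ with probability at least $1/5$. On that event,
$$\sqrt\theta\ge\mathbb E|R-\gamma(R)|\ge\Gamma_1^{-d}\delta\tag{7}$$
for a constant $\Gamma_1$.

**Lemma 6** *Put $\iota=2$ for the two-sided priors and $\iota=1$ for the one-sided priors. If $n\le c\,dK$, the two mixture laws of the sample satisfy*
$$\mathrm{KL}\le24\,K\delta^{2\iota}\Big(\frac{\Gamma n}{dK}\Big)^{2d}.$$

**Proof** Condition on the scores, whose law is the same under both priors. For a cell with $k$ patients, let $\Phi(x,z)$ be their joint likelihood ratio relative to $(x,z)=(0,0)$. By Lemma 5, $\Phi$ is a polynomial of degree at most $k$ in $x$. It is holomorphic in $z$ and bounded by $\Gamma_0^k$.

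The mixture density under prior 0 is at least $1/3$, by rule 1. The difference between the two mixture densities is
$$\frac13\int\Big\{\frac{\Phi(x,\delta)+\Phi(x,-\delta)}2-\Phi(x,0)\Big\}(\nu_1-\nu_0)(\mathrm dx).$$
For the one-sided priors, the expression in braces is $\Phi(x,\delta)-\Phi(x,0)$.

The integral vanishes if $k<2d$. As a function of $\delta$, the expression in braces is bounded by $2\Gamma_0^k$ on the unit disc and vanishes to order at least $\iota$ at zero. By the Schwarz lemma, the difference has modulus at most
$$2\,\Gamma_0^k\,\delta^\iota\,\mathbf 1_{\{k\ge2d\}}.\tag{8}$$
So the cell's chi-squared divergence, and hence its KL divergence, is at most $12\,\Gamma_0^{2k}\delta^{2\iota}\mathbf 1_{\{k\ge2d\}}$.

Cells are conditionally independent, so their KL divergences add. A cell has $k\ge2d$ patients with probability at most $\{en/(2dK)\}^k$. Summing the geometric series proves the lemma. ∎

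Suppose prior 1 gives the alternative probability at least $1/5$. A successful test then rejects with probability at least $0.19$ under mixture 1, and at most $0.05$ under mixture 0. By Pinsker's inequality this is impossible if $\mathrm{KL}\le0.01$. Thus a successful test needs
$$n\gtrsim dK\min\{1,(K\delta^{2\iota})^{-1/(2d)}\}.\tag{9}$$

### B.3. Theorem 1

We first recall Ingster's uncensored bound. In cell $k$, let $\gamma(r)=r+\delta\xi_k\psi(r)$ with independent fair signs $\xi_k$ and small $\delta$. Let events be uniform on $[0,t_0]$, with $C=t_0$. Relative to $\gamma(r)=r$, the mixture satisfies
$$1+\chi^2=\mathbb E\Big(1+\sum_k\xi_k\xi_k'b_k\Big)^n\le\exp\Big(\frac{n^2}2\sum_kb_k^2\Big)\le\exp(\Gamma n^2\delta^4/K).\tag{10}$$
Here $\xi'$ is an independent copy of $\xi$, and $b_k=\delta^2\,\mathbb E[\psi(R)^2\mathbf 1_{\{\text{cell }k\}}/\{R(1-R)\}]\lesssim\delta^2/K$. Taking $\psi=1$ and $\delta=\varepsilon$ gives $n^*\gtrsim\sqrt K/\varepsilon^2$.

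Next use the two-sided priors with $\psi=1$, $d=d_-$ and $\delta=\Gamma_1^d\varepsilon$. We have $\delta\le1$ if the constant defining $d_-$ is small. By (7) and (9),
$$n^*\gtrsim dK\min\{1,(K\varepsilon^4)^{-1/(2d)}\}.$$
The constant is free of $d$, because the $2d$th root of $\Gamma_1^{4d}$ is $\Gamma_1^2$.

If $K\varepsilon^4\ge1$, these two bounds give $M(d)$. Otherwise put $y=(K\varepsilon^4)^{-1/2}$. The bounds are then $Ky$ and $Kd$, and $dy^{1/d}\le d+y$ again gives $M(d)$. Both constructions use alternatives with $\mathbb E|R-\gamma(R)|\ge\varepsilon$.

Part (i) is immediate. In part (ii), $d_\pm\asymp\log(1/\varepsilon)$ and $(K\varepsilon^4)^{-1/(2d_\pm)}\asymp1$. ∎

### B.4. Theorem 2

Call the two expressions in the theorem $n_1$ and $n_2$, and suppose $n\le c\min(n_1,n_2)$. Take $\delta=1$ and $\psi=1$. Under prior 1, an active level then has $|e|\ge\varepsilon_1$, a constant depending on $m$. Let $A=240/\varepsilon_1^2$, and assume $A\varepsilon^2\le1$.

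Give level $K$ weight $w_K=1$ and $(x,z)=(0,0)$. Each other level is independently *heavy* with probability $\varrho=\min(1,n/K)/10$. A heavy level has weight $1/n$ and $(x,z)=(0,0)$. A level that is not heavy has weight $A\varepsilon^2/K$ and draws $(x,z)$ from prior $i$. The score probabilities are the normalized weights.

By Markov's inequality, the total weight is at most $12$ with probability at least $0.99$. The fraction of the first $K-1$ levels that are active has mean at least $0.3$, so it is at least $0.1$ with probability at least $2/9$. Hence prior 1 gives $\theta\ge\varepsilon^2$ with probability at least $0.21$.

Observe independent Poisson$(200nw_k)$ numbers of patients at the levels. In random order, these form an independent sample from the normalized law, of size at least $n$ with probability at least $0.99$. Apply a successful test to the first $n$, and accept if there are fewer. It rejects with probability at least $0.19$ under mixture 1, and at most $0.05$ under mixture 0.

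In this experiment the levels are independent. Let $\lambda=200An\varepsilon^2/K$, which is at most $1$ when $c$ is small. For a level other than $K$, consider the density of observing $k$ patients and their outcomes, relative to $Q_{r,0,0}^k$. Under mixture 0 it is $\gtrsim\varrho/k!$, because of the heavy component. By (8), the two densities differ by at most $2(\Gamma_0\lambda)^k\mathbf 1_{\{k\ge2d\}}/k!$. Therefore
$$\mathrm{KL}\lesssim\frac K\varrho\sum_{k\ge2d}\frac{(\Gamma_0\lambda)^{2k}}{k!}\lesssim\frac{K\lambda^{4d}}{\varrho}\lesssim\Big(\frac n{n_1}\Big)^{4d}+\Big(\frac n{n_2}\Big)^{4d-1}.$$
This is below $0.01$ for small $c$, a contradiction. ∎

### B.5. Theorem 3

Let $x_0,\dots,x_d$ be the support points of $\nu_1$. For any $f$,
$$\int\mathsf T_df\,\mathrm d\nu_1=2^{1-d}f[x_0,\dots,x_d],$$
where the bracket denotes the divided difference. Indeed, both sides depend only on these $d+1$ values of $f$, vanish on polynomials of degree below $d$, and equal $1$ at $f=\mathsf T_d$.

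For $f=1/\mathsf P$, the divided difference equals $f^{(d)}(y)/d!$ for some $y\in[-1,1]$. All $\alpha_j$ are nonnegative, so every nonzero term in the Leibniz expansion has sign $(-1)^d$. One term has modulus $\alpha_d^d(1+\alpha_dy)^{-d}/\mathsf P(y)$, and $\alpha_d\ge\tau/2$ because $d\ge2$. Hence
$$\Big|\int\frac{\mathsf T_d}{\mathsf P}\,\mathrm d\nu_1\Big|\ge\Gamma^{-d}.$$

Use the one-sided priors with $\psi=1$. Under prior 1, Lemma 5(b) expresses $\mathbb E[R-\gamma(R)]$ as an average of $K$ independent variables bounded by $\delta$. Their means share a sign and have modulus at least $2\Gamma_2^{-d}\delta$, for a constant $\Gamma_2$.

Take $\delta=\Gamma_2^d\varepsilon$, which is at most $1/2$ when the constant $c$ in the theorem is small. By Chebyshev's inequality, the alternative fails with probability at most $\delta^2/(K\varepsilon^2)\le1/4$. Now (9) with $\iota=1$ gives the first claim.

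For uniform $R$, fix $d=2$, $\varepsilon$ and $n$, and let $K\to\infty$. The prior probability of the alternative tends to one, while the divergence in Lemma 6 tends to zero. This gives the second claim. ∎

### B.6. Theorem 4

Let $R$ be uniform. In (10), take $\psi$ to be a smooth bump on each cell, $\delta=cK^{-s}$ and $K\asymp n^{2/(4s+1)}$. This gives $\rho_n\gtrsim n^{-2s/(4s+1)}$ for every $m$, the rate of Lee et al. (2023).

For $s\le1/4$, use the two-sided priors with $\delta=cK^{-s}$. Let $\psi$ be the tent function on each cell, vanishing at its ends. By Lemma 5(d), the function $r\mapsto\Omega_j(x,z\psi(r))-1$ is continuous across cells. It is $O(\delta)$ in size and has Lipschitz constant $O(\delta K)$. Its $s$-Hölder norm is therefore $O(\delta K^s)$. Survival probabilities at other times are convex combinations of those at interval ends. Hence Assumption 4 holds for small $c$, uniformly in $d$.

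By (7) and (9), an error of order $\Gamma_1^{-d}K^{-s}$ is undetectable if
$$n\le c\,K^{1-(1-4s)/(2d)}.$$
For finite $m$, take $d=m+1$ and $K\asymp n^{2d/(4s+2d-1)}$. For $m=\infty$, take $d=\lceil\sqrt{\log n}\rceil$ and $K=\lceil\Gamma n^{1+1/d}\rceil$. The latter choice is admissible because $(1+1/d)\{1-1/(2d)\}\ge1$. These choices give the stated bounds. ∎

### B.7. Theorem 5

Fix a finite $d\le m+1$, a value $r\in[a,b]$, and $z=1$. By Lemma 5(b), the risk under $Q_{r,x,1}$ crosses $r$ at each of the $d$ zeros of $\mathsf T_d$. By continuity, for small $\delta>0$ there are points $y_0<\dots<y_d$ at which the risk is alternately $r+\delta$ and $r-\delta$.

For a strictly proper loss using $k$ patients, the function
$$x\mapsto\int\{\ell(r+\delta;\cdot)-\ell(r-\delta;\cdot)\}\,\mathrm dQ_{r,x,1}^{k}$$
has strictly alternating signs at these points. By Lemma 5(a), it is a polynomial of degree at most $k$. Hence $k\ge d$. ∎
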